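# The Stability Limit of Sliding-Window SGD for Adaptive Tensor Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive tensor-on-matrix regression takes one gradient step on the $d_4$ latest samples and then moves the window by one sample. Its existing guarantees require bounded inputs and a step size that vanishes as the window grows. We study the largest stable step size for standard Gaussian inputs of dimension $d_3$, as $d_4\to\infty$ and $d_3/d_4\to\alpha$. Gradient descent on a frozen window is stable up to $2/(1+\sqrt\alpha)^2$. We prove that the sliding window retains this limit in mean square if and only if $\alpha\ge64$, and in the $p$-th moment if and only if $\alpha\ge16p^2$. For $\alpha=0$, the mean-square limit is $0.5348\ldots$, whereas independent mini-batches give $2$. The transition follows from a sharp estimate of the probability that the largest eigenvalue of a sliding sample covariance matrix stays above the Marchenko–Pastur edge.

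## 1 Introduction

Many forecasting tasks, such as the prediction of ionospheric maps or urban traffic, receive one matrix-valued response at a time together with a vector of covariates. For such streams, Qin and Chen [1] introduced adaptive Tensor-on-Matrix (ToM) regression. Their estimator stores the $d_4$ latest samples, takes one gradient step on their squared loss, and replaces the oldest sample by a new one. Each step of this stochastic gradient descent (SGD) resembles a mini-batch step, but consecutive batches differ in a single sample.

Stable step sizes are well understood when the batches are independent. For standard Gaussian inputs of dimension $d_3$, the mean-square limit of the least mean squares (LMS) filter is $2/(d_3+2)$ [2, 3]. The same calculation gives $2/(1+(d_3+1)/d_4)$ for fresh batches of size $d_4$. Other moments are described by the theory of products of independent random matrices [4, 5].

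Less is known under dependence. Energy-conservation analyses of data-reusing filters use independence approximations [6]. Exact moment recursions for tapped delay lines avoid these approximations, but their size grows rapidly with the filter length [7]. Temporally persistent inputs can also destroy the stationary moments of single-sample SGD [8].

Qin and Chen treat the overlap rigorously. Their error expansions concern bounded inputs and, at unit input variance, step sizes no larger than $1/(2d_3^2d_4)$. They do not locate the point at which stability is lost. To our knowledge, no exact stability limit was known for long overlapping windows. This leads to the following question.

> **Question:** When does a sliding window tolerate the same step size as a frozen window?

For Gaussian inputs, the answer is a phase transition in the shape of the window. We prove three results.

- *A sharp transition.* If $d_3/d_4\to\alpha$, the stability limit of the $p$-th moment tends to that of a frozen window exactly when $\alpha\ge16p^2$ (Theorem 1). In mean square, the transition is at $d_3=64d_4$.
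- *The limit for long windows.* If $d_3/d_4\to0$, we determine the stability limit of every moment (Theorem 2).
- *The cost of a persistent outlier.* Keeping the largest eigenvalue of the sliding covariance matrix slightly above its typical value has an exponential cost that is linear in the excess. We determine the slope (Theorem 3).

Large deviations of the largest eigenvalue are known for one Wishart matrix [10] and for Hermitian Brownian motion, whose eigenvalues form a Markov process [11]. Our proof adapts the method of tilting by spherical integrals, due to Guionnet and Husson [13] and based on [12], to many overlapping windows. The main new ingredients are a determinant inequality for sliding windows (Lemma 2) and a tilt that attains its constant.

**Notation:** Calligraphic letters denote tensors. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $x_+=\max\{x,0\}$. Sums and products over $i<n$ start at $i=0$.

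## 2 Stability of Adaptive Tensor-on-Matrix Regression

In the model of [1], the response at time $i$ is $Y_i=\mathcal X^\star\times_3^1a_i+E_i$, where $\mathcal X^\star\in\mathbb R^{d_1\times d_2\times d_3}$ and $\times_3^k$ contracts the third mode of the left factor with the $k$-th mode of the right factor. Let $A_i=[a_i,\dots,a_{i-d_4+1}]$, and let $\mathcal Y_i$ stack the corresponding responses. The update is

$$
\mathcal X_{i+1}=\mathcal X_i-\frac{\mu}{d_4}(\mathcal X_i\times_3^1A_i-\mathcal Y_i)\times_3^2A_i,\qquad i\ge0. \tag{1}
$$

The first window is complete at $i=0$. We make two assumptions.

(i) *Inputs.* The $a_i$ are independent $N(0,I_{d_3})$ vectors. For input variance $\sigma_a^2$, replace $\mu$ by $\mu\sigma_a^2$.

(ii) *Noise.* The entries of the $E_i$ are independent $N(0,\sigma_e^2)$ variables, independent of the inputs.

Let $\Delta_i\in\mathbb R^{d_3\times d_1d_2}$ be the unfolding of $\mathcal X_i-\mathcal X^\star$. Then

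$$
\Delta_{i+1}=(I-\mu S_i)\Delta_i+\mu\Xi_i,\qquad S_i=\frac{A_iA_i^\top}{d_4},\qquad \Xi_i=\frac1{d_4}\sum_{k<d_4}a_{i-k}\operatorname{vec}(E_{i-k})^\top. \tag{2}
$$

**Definition 1** (Stability limit). Let $p>0$. A step size is *$L^p$-stable* if $\sup_i\mathbb E\|\mathcal X_i-\mathcal X^\star\|_F^p<\infty$ for every deterministic $\mathcal X_0$. The *stability limit* $\mu_p$ is the supremum of all $\bar\mu$ such that every $\mu\in(0,\bar\mu]$ is $L^p$-stable.

All limits are taken as $d_4\to\infty$ with $d_3/d_4\to\alpha<\infty$. The dimensions $d_1,d_2$ are arbitrary. In this limit, $\|S_0\|$ converges in probability to

$$
\lambda_+=(1+\sqrt\alpha)^2 .
$$

Gradient descent on a typical frozen window is therefore stable up to $2/\lambda_+$.

### 2.1 Windows Proportional to the Input Dimension

**Theorem 1** (Phase transition). *Assume (i)–(ii), and let $\alpha,p>0$.*

*(a) If $\alpha\ge16p^2$, then $\mu_p\to2/\lambda_+$.*

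*(b) If $\alpha<16p^2$, then*

$$
\frac{\sqrt\alpha}{4p}\cdot\frac2{\lambda_+}\le\liminf\mu_p\le\limsup\mu_p<\frac2{\lambda_+}.
$$

Appendix A contains the proof. The moments that survive all the way to the frozen-window limit are exactly those of order $p\le\sqrt\alpha/4$. The restricted isometry property in [1] requires $d_4\ge d_3$, so in that regime mean-square stability is lost strictly earlier.

### 2.2 Long Windows

For $v\ge1$, let $J_0(v)=(v-1-\log v)/2$, and define

$$
\gamma_p=\min_{v\ge1}\frac{1+e^{J_0(v)/p}}{v}<2 .
$$

**Theorem 2** (Long-window limit). *Assume (i)–(ii). If $\alpha=0$, then $\mu_p\to\gamma_p$ for every $p>0$. In particular, $\mu_2\to0.5348\ldots$*

This theorem is also proved in Appendix A. The table compares the asymptotic step-size limits.

| | $\alpha=0$ | $0<\alpha<64$ | $\alpha\ge64$ |
|---|---|---|---|
| Fresh batches, mean square | $2$ | $2/(1+\alpha)$ | $2/(1+\alpha)$ |
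| Typical frozen window | $2$ | $2/\lambda_+$ | $2/\lambda_+$ |
| Sliding window, mean square | $0.5348\ldots$ | strictly below $2/\lambda_+$ | $2/\lambda_+$ |

**Remark 1.** Below $2/\lambda_+$, divergence of a moment is caused by events that are exponentially rare in $d_4$, so a single run need not reveal it. For LMS, this difference between typical and mean-square behavior is discussed in [9].

## 3 Persistent Outliers of Sliding Covariance Matrices

The error can grow while $\mu\|S_i\|>2$. Stability thus depends on how unlikely it is for a large eigenvalue to persist. Let $u_i$ be a leading unit eigenvector of $S_i$.

**Definition 2** (Sustained level). A level $\lambda>\lambda_+$ is *sustained at cost* $J\ge0$ if the following holds for every integer $T\ge1$. For some deterministic $\eta=o(1)$, with probability at least $\exp(-(T+2)Jd_4-o(d_4))$:

- for $0\le i\le Td_4$, we have $\|S_i\|\ge\lambda-\eta$, and all other eigenvalues of $S_i$ are at most $\lambda_++\eta$;
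- for $0\le i<Td_4$, we have $|u_i^\top u_{i+1}|\ge1-\eta$.

**Theorem 3** (Cost of a persistent outlier). *Assume (i), let $\alpha>0$, and set*

$$
\theta_c=\frac{\sqrt\alpha}{2(1+\sqrt\alpha)^2}.
$$

*(a) For $0<\theta<\theta_c$ and every integer $T\ge1$,*

$$
\mathbb E\exp\Big(\theta\sum_{i<Td_4}(\|S_i\|-\lambda_+)_+\Big)=e^{o(d_4)}.
$$

*(b) For $\theta>\theta_c$, there are levels $\lambda>\lambda_+$, arbitrarily close to $\lambda_+$, that are sustained at cost $\theta(\lambda-\lambda_+)$.*

See Appendix B for the proof. Near the edge, the cost per step is asymptotic to $\theta_c(\lambda-\lambda_+)$. By contrast, the large deviation rate of a single window vanishes like $(\lambda-\lambda_+)^{3/2}$ [10], which is too weak to give Theorem 1(a) for any $\alpha$.

The next two propositions connect eigenvalues to stability. They assume (i)–(ii), allow $\alpha=0$, and are proved in Appendix C. Write

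$$
w_i(\mu)=\max\{1,\mu\|S_i\|-1\}\ge\|I-\mu S_i\|.
$$

**Proposition 1.** *Let $\bar\mu<2/\lambda_+$ and $p_1>p$. Suppose that $\mathbb E\prod_{i<Td_4}w_i(\bar\mu)^{p_1}=e^{o(d_4)}$ for every integer $T\ge1$. Then $\mu_p\ge\bar\mu$ for all large $d_4$.*

**Proposition 2.** *Suppose that $\lambda$ is sustained at cost $J$ and that $\mu\lambda-1>e^{J/p}$. Then $\mu$ is not $L^p$-stable for all large $d_4$.*

These statements explain the constant in Theorem 1. At $\mu=2/\lambda_+$, an outlier at level $\lambda$ increases the logarithm of the $p$-th power of the error by about $2p(\lambda-\lambda_+)/\lambda_+$ per step. This exceeds the cost when $2p/\lambda_+>\theta_c$, that is, when $\alpha<16p^2$.

## 4 Conclusion

We determined exactly when sliding-window SGD with Gaussian inputs retains the stability limit of a frozen window, and we computed the limit for long windows. The results are asymptotic, and we give no rates of convergence. The exact limit for $0<\alpha<16p^2$ and the extension to correlated inputs remain open.

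## Appendix A: Proofs of Theorems 1 and 2

Throughout the appendices, $d=d_3$ and $m=d_4$. Windows whose indices differ by at least $m$ are independent. Hölder's inequality over the residue classes modulo $m$ therefore gives, for $g\ge0$,

$$
\mathbb E\prod_{i<Tm}g(S_i)\le\big(\mathbb E\,g(S_0)^m\big)^T. \tag{3}
$$

### A.1 Proof of Theorem 1

**Step 1: stability.** Let $\bar\mu<\min\{2/\lambda_+,\theta_c/p\}$, and choose $p_1>p$ with $p_1\bar\mu<\theta_c$. We have

$$
\log w_i(\bar\mu)\le(\bar\mu\|S_i\|-2)_+\le\bar\mu(\|S_i\|-\lambda_+)_+ .
$$

Theorem 3(a) and Proposition 1 give $\liminf\mu_p\ge\min\{1,\sqrt\alpha/(4p)\}\cdot2/\lambda_+$.

**Step 2: instability.** By Theorem 3(b) and Proposition 2, $\mu$ is eventually unstable if

$$
p\log(\mu\lambda-1)>\theta(\lambda-\lambda_+) \tag{4}
$$

for some $\theta>\theta_c$ and one of the corresponding levels $\lambda$. If $\mu>2/\lambda_+$, this holds for $\lambda$ close to $\lambda_+$. This proves (a).

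If $\alpha<16p^2$, choose $\theta\in(\theta_c,2p/\lambda_+)$. Then (4) holds at $\mu=2/\lambda_+$ for a level close to $\lambda_+$. With that level fixed, it also holds for a slightly smaller $\mu$. This proves (b). ∎

### A.2 Proof of Theorem 2

**Step 1: stability.** Let $\bar\mu<\gamma_p$. Since $\gamma_p$ is continuous in $p$, we can choose $p<p_1<p_2$ and $\eta>0$ with $\bar\mu\le(1-2\eta)\gamma_{p_2}$. An $\eta$-net $\mathbb U$ of the unit sphere, with at most $(3/\eta)^d$ points, satisfies $(1-2\eta)\|S_0\|\le\max_{e\in\mathbb U}e^\top S_0e$. By the definition of $\gamma_{p_2}$,

$$
w_0(\bar\mu)^{p_2m}\le\max_{e\in\mathbb U}\exp\big(mJ_0(\max\{1,e^\top S_0e\})\big).
$$

By the Chernoff bound for chi-square variables, each exponent exceeds $x$ with probability at most $e^{-x}$. Hence

$$
\mathbb E\,w_0(\bar\mu)^{p_1m}\le\frac{(3/\eta)^d}{1-p_1/p_2}=e^{o(m)}.
$$

Now (3) and Proposition 1 give $\liminf\mu_p\ge\gamma_p$.

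**Step 2: instability.** Fix $v>1$. Change the variance of the first coordinate to $v$ in the $(T+1)m$ inputs that enter $S_0,\dots,S_{Tm}$. Under the new law, two statements hold with probability tending to one. By Lemma 3(a), all these matrices are within $o(1)$ of $\operatorname{diag}(v,1,\dots,1)$. By the law of large numbers, the log-likelihood ratio is $(T+1)mJ_0(v)+o(m)$.

Thus $v$ is sustained at cost $J_0(v)$. Proposition 2, applied with the minimizing $v$, gives $\limsup\mu_p\le\gamma_p$. ∎

## Appendix B: Proof of Theorem 3

Set

$$
r=\sqrt\alpha,\qquad \chi_0=\frac r{1+r},\qquad c_0=\chi_0(1-\chi_0)=2\theta_c,\qquad \varphi(\chi)=\alpha\log\chi-\log(1-\chi).
$$

Then $c_0\lambda_+=r$ and $c_0r=\chi_0^2=\alpha(1-\chi_0)^2$. The derivative $\varphi'$ decreases from $\infty$ to $\lambda_+$ on $(0,\chi_0]$.

Write $S(t)=S_{\lfloor mt\rfloor}$. This matrix uses the inputs $a_\nu$ with $t-1<\nu/m\le t$. Let $\Omega$ be the event of Lemma 3(b), taken over a fixed horizon containing all windows under consideration.

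### B.1 Tilted integrals

Fix times $t_1,\dots,t_k$, and let $[s]=\{j:s\le t_j<s+1\}$. Call a $k\times k$ matrix $N\succ0$ *admissible* if its principal submatrices satisfy $N_{[s]}\prec I$ for all $s$. For $X=[x_1,\dots,x_k]\in\mathbb R^{d\times k}$, define

$$
H(X)=\frac m2\sum_jx_j^\top S(t_j)x_j,\qquad F(N)=\alpha\log\det N-\int_{\mathbb R}\log\det(I-N_{[s]})\,ds .
$$

Let $\mathbb B=\{X:\|X^\top X-N\|\le\eta_m\}$, where $\eta_m\to0$ sufficiently slowly. In each column, we integrate against Lebesgue measure divided by $(2\pi e/d)^{d/2}$.

The set $\mathbb B$ is typical for a matrix with independent Gaussian rows of covariance $N/d$. Evaluating this density on $\mathbb B$ shows that $\mathbb B$ has measure $(\det N)^{d/2}e^{o(m)}$. Also,

$$
\mathbb Ee^{H(X)}=\prod_\nu\det\big(I-(X^\top X)_{[\nu/m]}\big)^{-1/2}.
$$

For admissible $N$, it follows that

$$
\int_{\mathbb B}\mathbb Ee^{H(X)}\,dX=\exp\Big(\frac m2F(N)+o(m)\Big). \tag{5}
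$$

Next, let $\chi\in(0,\chi_0)$ and $z=\varphi'(\chi)$. Let $\widetilde S$ be obtained from $S(t)$ by capping its eigenvalues at a fixed level in $[\lambda_+,z)$. Lemma 3(b) gives, uniformly on $\Omega$,

$$
\frac1m\operatorname{tr}(zI-\widetilde S)^{-1}=\chi+o(1),\qquad
\int e^{-\frac m2x^\top(zI-\widetilde S)x}\,dx=e^{\frac m2(\varphi(\chi)-z\chi)+o(m)}. \tag{6}
$$

**Lemma 1.** *Let $v_1,\dots,v_k\in\mathbb R^L$ and $\chi_j\in(0,\chi_0)$ satisfy $\sum_{j\in[s]}\|v_j\|^2/(1-\chi_j)<1$ for all $s$. Let $H^\star$ be the maximum of $H([Uv_1,\dots,Uv_k])$ over linear isometries $U:\mathbb R^L\to\mathbb R^d$. Then*

$$
\limsup\frac2m\log\mathbb E[e^{H^\star};\Omega]\le\alpha\log\det\Big(I+\sum_j\frac{v_jv_j^\top}{\chi_j}\Big)-\int\log\det\Big(I-\sum_{j\in[s]}\frac{v_jv_j^\top}{1-\chi_j}\Big)ds. \tag{7}
$$

*Proof.* The matrix $N_{jl}=\chi_j\mathbf 1_{j=l}+v_j^\top v_l$ is admissible. By Sylvester's determinant identity, the right side of (7) equals $F(N)-\sum_j\varphi(\chi_j)$.

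Fix data in $\Omega$ and a maximizer $U$. Let $z_j=\varphi'(\chi_j)$, and let $\widetilde S_j$ be $S(t_j)$ capped at $\lambda_+$. Draw independent centered Gaussian vectors $\xi_j$ with covariances $(z_jI-\widetilde S_j)^{-1}/m$, and put $x_j=Uv_j+\xi_j$.

These covariances have norm $O(1/m)$ and trace $\chi_j+o(1)$. Thus, with probability $1-o(1)$, we have $X\in\mathbb B$ and $\|\xi_j\|^2=\chi_j+o(1)$. By symmetry, $\xi_j^\top S(t_j)Uv_j\ge0$ for all $j$ with probability at least $2^{-k}$. On the intersection of these events,

$$
H(X)\ge H^\star+\frac m2\sum_j\big[z_j\chi_j-\xi_j^\top(z_jI-\widetilde S_j)\xi_j\big]-o(m).
$$

Integrating over this intersection and using (6), we obtain

$$
\int_{\mathbb B}e^{H(X)}dX\ge\exp\Big(H^\star+\frac m2\sum_j\varphi(\chi_j)-o(m)\Big).
$$

Take expectations and apply (5). ∎

### B.2 A determinant inequality

**Lemma 2.** *Let $u:[0,T)\to\mathbb R^L$ be piecewise constant with $\|u(t)\|=1$. There is a piecewise continuous $\chi:[0,T)\to(0,\chi_0]$, bounded away from zero, such that*

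$$
\alpha\log\det\Big(I+\int_0^T\frac{c_0uu^\top}{\chi}dt\Big)-\int\log\det\Big(I-\int_{[s,s+1)\cap[0,T)}\frac{c_0uu^\top}{1-\chi}dt\Big)ds\le rT. \tag{8}
$$

*Proof.* **Step 1: choice of $\chi$.** For measurable $y:[0,T)\to[0,\chi_0]$, extended by zero to negative times, define

$$
P_s(t)=\Big(I-\int_{t-s}^tyuu^\top\Big)^{-1}\quad(0\le s\le1),\qquad P(t)=\int_0^1P_s(t)\,ds .
$$

Then $I\preceq P_s\preceq(1-s\chi_0)^{-1}I$. The map $y\mapsto\chi_0/(u^\top Pu)$ preserves this class of functions. Replacing $y$ by $\tilde y$ changes its value at $t$ by at most $C\int_0^t|y-\tilde y|$. Picard iteration therefore gives a fixed point $y$, which is piecewise continuous. Put

$$
\Theta=P-I\succeq0,\quad \vartheta=u^\top\Theta u,\quad \chi=\chi_0\Big(1-\frac\vartheta r\Big),\quad x=\frac{c_0}\chi,\quad M(t)=\Big(I+\int_0^txuu^\top\Big)^{-1}.
$$

Since $\int_0^1(1-s\chi_0)^{-1}ds<1+r$, the function $\chi$ is bounded away from zero. Substitution gives

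$$
y=\frac{\chi_0}{1+\vartheta}=\frac{c_0}{1-\chi},\qquad \frac1y=\frac1{rx}+\frac{\vartheta}{\chi_0^2}. \tag{9}
$$

Differentiate each log-determinant in (8) with respect to the upper limit of its inner integral. This shows that the left side of (8) equals

$$
\int_0^T\big(\alpha x\,u^\top Mu+y\,u^\top Pu\big)dt .
$$

The second summand is $\chi_0$. We will prove

$$
Z:=rM+P-(1+r)I\preceq0. \tag{10}
$$

This implies $u^\top Mu\le1-\vartheta/r=\chi/\chi_0$. The first summand is then at most $\alpha(1-\chi_0)=r-\chi_0$, and (8) follows.

**Step 2: a Riccati inequality.** Writing $P(t)=\int_{t-1}^t(I-\int_\tau^tyuu^\top)^{-1}d\tau$, we find, for almost every $t$,

$$
\dot P=I-P_1+y\int_0^1P_suu^\top P_s\,ds,\qquad \dot M=-xMuu^\top M .
$$

Fix $t$ and a vector $w$. Let $g(s)=w^\top P_su$, and let primes denote derivatives in $s$. Since $P_s'\succeq0$, we have $g'^2\le(u^\top P_s'u)(w^\top P_s'w)$.

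For $s$ uniform on $[0,1]$, the indicator $\mathbf 1_{\tau<s}$ has variance $\tau(1-\tau)$. Minkowski's inequality, the Cauchy–Schwarz inequality and integration by parts give

$$
\begin{aligned}
\int_0^1g^2-\Big(\int_0^1g\Big)^2&\le\Big(\int_0^1\sqrt{s(1-s)}\,|g'|\,ds\Big)^2\\
&\le\int_0^1(1-s)\,u^\top P_s'u\,ds\int_0^1s\,w^\top P_s'w\,ds=\vartheta\,w^\top(P_1-P)w .
\end{aligned}
$$

Since $y\vartheta\le1$ and $P_1\succeq P$, we conclude that

$$
\dot P\preceq-\Theta+yPuu^\top P. \tag{11}
$$

**Step 3: invariance.** Let $b=u-\Theta u/r$. Then $Pu=b+\Theta u/\chi_0$ and $Mu=b+Zu/r$. We also have $(w^\top\Theta u)^2\le\vartheta\,w^\top\Theta w$. The Cauchy–Schwarz inequality and (9) therefore give

$$
y(w^\top Pu)^2\le rx(w^\top b)^2+w^\top\Theta w .
$$

Together with (11), this yields

$$
w^\top\dot Zw\le rx\big[(w^\top b)^2-(w^\top Mu)^2\big]=-x\,(w^\top Zu)\,w^\top(b+Mu).
$$

Thus $\dot Z\preceq ZB+B^\top Z$ for the bounded matrix $B=-\frac x2u(b+Mu)^\top$. Let $\dot\Phi=-B\Phi$ with $\Phi(0)=I$. Then $\Phi$ is invertible and $\Phi^\top Z\Phi$ is nonincreasing. Since $Z(0)=0$, this proves (10). ∎

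### B.3 Proof of part (a)

**Step 1: a coarse time grid.** Let $h<1/2$ with $1/h$ an integer, and let $L=T/h+1$. For $1\le b\le L$, put

$$
W_b=\frac1m\sum_{bh-1<\nu/m\le(b-1)h}a_\nu a_\nu^\top,\qquad Y=m\theta_c(1-h)h\sum_{b=1}^L\|W_b\| .
$$

Then $W_b\preceq S(t)$ for $t\in[(b-1)h,bh)$. We claim that

$$
\mathbb E[e^Y;\Omega]\le\exp\big(m\theta_c\lambda_+(T+h)+o(m)\big). \tag{12}
$$

Choose a finite set $\mathbb U$ of unit vectors in $\mathbb R^L$ such that every unit vector has squared inner product at least $1-h$ with one of them. Leading eigenvectors of $W_1,\dots,W_L$ lie in the range of some isometry $U$. Hence there are $e_1,\dots,e_L\in\mathbb U$ with $(Ue_b)^\top W_bUe_b\ge(1-h)\|W_b\|$.

For each of the finitely many choices of $(e_b)$, let $u=e_b$ on $[(b-1)h,bh)$, and take $\chi$ from Lemma 2 on $[0,T+h)$. For a large multiple $q$ of $1/h$, apply Lemma 1 with

$$
t_j=j/q\in[0,T+h),\qquad v_j=\sqrt{c_0/q}\;u(t_j),\qquad \chi_j=\chi(t_j)-1/q .
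$$

The sums in its hypothesis are at most $\chi_0<1$. For every realization of the data, $Y\le H^\star$ for at least one choice of $(e_b)$. As $q\to\infty$, the right side of (7) converges to the left side of (8) with horizon $T+h$. Since $r=2\theta_c\lambda_+$, this proves (12).

**Step 2: all windows.** Apply (12) to the same inputs with window length $m'=\lceil m/(1-2h)\rceil$, and mark the resulting objects by primes. Their aspect ratio is $(1-2h)\alpha$.

If $(b-2)h<i/m'\le(b-1)h$, then $mS_i\preceq m'W_b'$. There are at most $hm'+1$ such indices for each $b$. Therefore

$$
\theta\sum_{i<Tm}\|S_i\|\le\kappa Y',\qquad \kappa=\frac{\theta(hm'+1)}{m\theta_c'(1-h)h}=\frac\theta{\theta_c}\big(1+O(h)\big)+o(1).
$$

For small $h$ and large $m$, we have $\kappa<1$. Jensen's inequality and (12) give

$$
\mathbb E\Big[\exp\Big(\theta\sum_{i<Tm}\|S_i\|\Big);\Omega'\Big]\le\exp\big(m\theta\lambda_+T(1+O(h))+o(m)\big).
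$$

On $\Omega$, we have $(\|S_i\|-\lambda_+)_+\le\|S_i\|-\lambda_++o(1)$. Thus $\Omega\cap\Omega'$ contributes at most $e^{O(hm)+o(m)}$ to the expectation in part (a).

Finally, $2\theta\le1/4$, so (3) and Lemma 3(a) give $\mathbb E\exp(2\theta\sum_{i<Tm}\|S_i\|)=e^{O(m)}$. By the Cauchy–Schwarz inequality and Lemma 3(b), the complement of $\Omega\cap\Omega'$ contributes $o(1)$. Letting $h\to0$ completes the proof. ∎

### B.4 Proof of part (b)

**Step 1: the tilt.** Choose $\rho\in(0,1)$ so close to one that

$$
\beta=\frac{1+\rho^2}{2(1-\rho^2)}>1,\qquad \theta_c\beta^2\le\theta(\beta-1)^2 .
$$

Let $1/h$ be a large integer, and set

$$
k=\frac{T+2}h,\quad t_j=jh,\quad G_{jl}=\rho^{|j-l|}\ \ (1\le j,l\le k),\quad \Gamma=G-\beta I,\quad N=\chi_0I+hc_0\Gamma .
$$

Below, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$ and $\rho$. The matrix $N$ is admissible for small $h$. We show that, for every sufficiently small $h$, the level

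$$
\lambda=\lambda_++rh^2(\beta-1)^2
$$

is sustained at cost $\theta(\lambda-\lambda_+)$.

We use the following identities for the version of $G$ indexed by $\mathbb Z$. For $f_j=\rho^{|j-j_0|}$, summing geometric series gives

$$
\|f\|^2=2\beta,\qquad (Gf)_j=(|j-j_0|+2\beta)f_j,\qquad \sigma:=\sum_j|j-j_0|f_j^2=2\beta^2-\tfrac12. \tag{13}
$$

**Step 2: the population spectrum.** For $X\in\mathbb B$, let $\mathbb P_X$ have density $e^{H(X)}/\mathbb Ee^{H(X)}$. Under this law, the inputs are independent centered Gaussian vectors, and $a_\nu$ has covariance $(I-\sum_{j\in[\nu/m]}x_jx_j^\top)^{-1}$. This covariance is the identity on the orthogonal complement of the columns of $X$.

In the orthonormal basis $X(X^\top X)^{-1/2}$, the average covariance of the window at time $t$ converges to

$$
I+N^{1/2}D_tN^{1/2},\qquad D_t=\int_{t-1}^t(I-N_{[s]})^{-1}ds,
$$

where each inverse is padded with zeros. Define $K_t$ by $N^{1/2}D_tN^{1/2}=r(I+hK_t)$.

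Let $R_s$ be the coordinate projection onto $[s]$. Then $\int_{t-1}^tR_s\,ds=I-hV$, where $V=\operatorname{diag}(\min\{|j-t/h|,1/h\})$. Expanding the inverse and the square root gives

$$
K_t=-V+\chi_0\int_{t-1}^tR_s\Gamma R_s\,ds+(1-\chi_0)\Big(\Gamma-\frac h2(\Gamma V+V\Gamma)\Big)+O(h).
$$

For a unit vector $w$, both $\int_{t-1}^t\|(I-R_s)w\|ds$ and $h\|Vw\|$ are at most $\sqrt{h\,w^\top Vw}$. Consequently,

$$
|w^\top(K_t-\Gamma+V)w|\le C\sqrt h\;w^\top(I+V)w. \tag{14}
$$

Let $t\in[h,T+2]$, let $j_0$ be a nearest integer to $t/h$, and let $V_0$ be the matrix $V$ at time $j_0h$. The matrix $G-ff^\top$ is positive semidefinite and has nonnegative entries. By (13), the Schur test with weights $f_j$ gives $G-ff^\top\preceq\operatorname{diag}(|j-j_0|)$. This inequality remains true after restriction to $\{1,\dots,k\}$.

Split $w=w_1+w_2$, where $w_1$ contains the coordinates with $|j-j_0|\le1/h$. With $\epsilon=h\|G\|$, we obtain

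$$
w^\top(G-ff^\top)w\le(1+\epsilon)\,w_1^\top V_0w_1+(1+1/\epsilon)\|G\|\|w_2\|^2=(1+\epsilon)\,w^\top V_0w .
$$

Apply this bound to a fraction $1-O(\sqrt h)$ of $G$, and bound the remaining fraction by its norm. Together with (14) and $\|V-V_0\|\le|t/h-j_0|$, this gives

$$
K_t\preceq ff^\top+\big(-\beta+|t/h-j_0|+C\sqrt h\big)I. \tag{15}
$$

Let $\kappa(t)$ be the largest eigenvalue of $K_t$, which is continuous in $t$. By (15), all other eigenvalues are negative for small $h$, and

$$
\kappa(t_j)\le\beta+C\sqrt h. \tag{16}
$$

For $1\le t\le T+1$, restricting $f$ to $\{1,\dots,k\}$ removes only an exponentially small tail. Using $f$ as a test vector in (14), together with (13), gives

$$
\kappa(t)\ge\beta-\tfrac12-C\sqrt h. \tag{17}
$$

**Step 3: the sample spectrum.** Under $\mathbb P_X$, Lemma 3(c) shows that the two largest eigenvalues of $S_i$ converge in probability to

$$
\Lambda(t)=\lambda_++\frac{rh^2\kappa(t)_+^2}{1+h\kappa(t)_+}\qquad\text{and}\qquad\lambda_+ .
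$$

This holds along every sequence of $X\in\mathbb B$ and indices with $i/m\to t$. It also holds for the matrix $S_i^\cap$ formed from the $m-1$ terms shared by $S_i$ and $S_{i+1}$. The input covariances are bounded, so Gaussian concentration and a union bound make this convergence simultaneous over all windows and uniform in $X$.

Put $\beta'=\beta+h^{1/4}$, $\chi'=\chi_0-hc_0\beta'$ and $z=\varphi'(\chi')$. Taylor expansion gives

$$
\varphi(\chi_0+hc_0x)=\varphi(\chi_0)+rhx+\tfrac13\chi_0^2h^3x^3+O(h^4),\qquad z=\lambda_++rh^2\beta'^2+O(h^3). \tag{18}
$$

For small $h$, (16) implies $\max_j\Lambda(t_j)<z$. Fix $z'$ strictly between these two numbers. By (17), $\Lambda(t)>\lambda$ on $[1,T+1]$.

On this interval, a leading eigenvector of $S_i^\cap$ has Rayleigh quotient within $o(1)$ of the maximum for both $S_i$ and $S_{i+1}$. Both matrices have a spectral gap bounded away from zero, so $|u_i^\top u_{i+1}|=1-o(1)$.

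Let $\Omega_1\subseteq\Omega$ be the event on which $\|S(t_j)\|\le z'$ for all $j$ and the conditions of Definition 2 hold with indices shifted by $m$. The relative entropy of $\mathbb P_X$ is at most a constant multiple of $m$, so $\mathbb P_X(\Omega)\to1$. If $\eta\to0$ slowly enough, we conclude that $\mathbb P_X(\Omega_1)\ge1/2$ for all $X\in\mathbb B$ and all large $m$.

**Step 4: the cost.** On $\mathbb B$, we have $\|x_j\|^2=N_{11}+o(1)$. Hence (6) gives

$$
\frac12\int_{\mathbb B}\mathbb Ee^{H(X)}dX\le\mathbb E\Big[\int_{\mathbb B}e^{H(X)}dX;\Omega_1\Big]\le\mathbb P(\Omega_1)\,e^{\frac{mk}2(\varphi(\chi')+z(N_{11}-\chi'))+o(m)}. \tag{19}
$$

By (18),

$$
\varphi(\chi')+z(N_{11}-\chi')=\varphi(\chi_0)+rh(1-\beta)+\chi_0^2h^3\Big(\beta^2-\frac{\beta^3}3+O(h^{1/4})\Big). \tag{20}
$$

To expand $F(N)$, note that indices $j_1,\dots,j_n$ all belong to $[s]$ on a set of length $(1-h\max_{l,l'}|j_l-j_{l'}|)_+$. The unweighted quadratic terms cancel because $\alpha(1-\chi_0)^2=\chi_0^2$. Since the entries of $\Gamma$ decay exponentially,

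$$
F(N)\ge k\varphi(\chi_0)+rh\operatorname{tr}\Gamma+\chi_0^2h^3\Big(\frac13\operatorname{tr}\Gamma^3-\frac12\sum_{j,l}|j-l|\Gamma_{jl}^2\Big)-O(kh^4).
$$

On $\mathbb Z$, (13) shows that the diagonal entries of $G$, $G^2$ and $G^3$ are $1$, $2\beta$ and $\sigma+4\beta^2$. Thus $\operatorname{tr}\Gamma^3=k(\sigma+\beta^2-\beta^3)+O(1)$, and

$$
\frac{F(N)}k\ge\varphi(\chi_0)+rh(1-\beta)+\chi_0^2h^3\Big(\frac{\beta^2-\beta^3}3-\frac\sigma6-O(h)\Big). \tag{21}
$$

The coefficients of $\chi_0^2h^3$ in (20) and (21) differ by $\frac23\beta^2+\frac\sigma6=\beta^2-\frac1{12}$, up to $O(h^{1/4})$. Combining (5) and (19)–(21), we obtain, for small $h$,

$$
-\log\mathbb P(\Omega_1)\le\frac{mk}2\chi_0^2h^3\beta^2+o(m)=(T+2)m\,\theta_c\,rh^2\beta^2+o(m).
$$

By the choice of $\beta$, this is at most $(T+2)m\,\theta(\lambda-\lambda_+)+o(m)$. The smallness conditions on $h$ do not involve $T$, and $\lambda\to\lambda_+$ as $h\to0$. Stationarity removes the shift of indices. ∎

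## Appendix C: Proofs of Propositions 1 and 2

Let $B_i=I-\mu S_i$ and $\Pi_n=B_{n-1}\cdots B_0$.

### C.1 Proof of Proposition 1

Fix $p<p_4<p_3<p_2<p_1$ and $\delta>0$ with $\bar\mu\lambda_+<2-\delta$. All estimates hold for large $m$, uniformly in $\mu\in(0,\bar\mu]$. The constant $c>0$ may change between lines, and $w_i=w_i(\mu)\le w_i(\bar\mu)$.

**Step 1: rare expansion.** Lemma 3(a) gives $\mathbb P(\mu\|S_i\|>2-\delta)\le e^{-cm/\mu}$. Choose $T$ with $p_3(T+1)/T\le p_2$. By the hypothesis and Hölder's inequality,

$$
\mathbb E\prod_{i<Tm}w_i^{p_2}\le1+e^{o(m)}\big(Tm\,e^{-cm/\mu}\big)^{1-p_2/p_1}\le1+e^{-cm/\mu}.
$$

Divide time into blocks of $m$ steps. For $0\le j\le T$, let $Y_j$ be the product of the $w_i$, $i<n$, over the blocks whose number is not congruent to $j$ modulo $T+1$. Each $Y_j$ consists of at most $n$ independent factors, each covering at most $Tm$ consecutive steps. Since $\prod_jY_j=\prod_{i<n}w_i^T$, Hölder's inequality gives

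$$
\mathbb E\prod_{i<n}w_i^{p_3}\le\max_j\mathbb E\,Y_j^{p_2}\le\exp\big(ne^{-cm/\mu}\big). \tag{22}
$$

**Step 2: typical contraction.** Let $n_0=2m+4d$. At least $m+4d$ inputs have weight one in $\sum_{i<n_0}S_i$. By Lemma 3(a), with probability at least $1/2$, this sum is $\succeq I$ and $\mu\|S_i\|\le2-\delta$ for all $i<n_0$.

On this event, let $\|v_0\|=1$, $v_i=\Pi_iv_0$ and $D=\mu\sum_{i<n_0}v_i^\top S_iv_i$. Then $\|v_{n_0}\|^2\le1-\delta D$ and $\|v_i-v_0\|^2\le2n_0D$. Therefore

$$
\mu\le\mu\sum_{i<n_0}v_0^\top S_iv_0\le2D+8n_0^2D\le10n_0^2D .
$$

The ratio $R=\|\Pi_{n_0}\|/\prod_{i<n_0}w_i$ never exceeds one. It follows that $\mathbb ER^q\le1-c\mu/m^2$ for each fixed $q>0$.

**Step 3: conclusion.** The copies of $R$ on alternate blocks of $n_0$ steps are independent. Apply Hölder's inequality with $1/p_4=1/p_3+1/q$ and use (22) to obtain

$$
\mathbb E\|\Pi_n\|^{p_4}\le\exp\Big(ne^{-cm/\mu}-\frac{c\mu}{m^2}\Big\lfloor\frac n{2n_0}\Big\rfloor\Big).
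$$

This decays geometrically in $n$, because $e^{-cm/\mu}=o(\mu/m^3)$ uniformly in $\mu\le\bar\mu$. Unrolling (2) gives

$$
\Delta_n=\Pi_n\Delta_0+\mu\sum_{j<n}B_{n-1}\cdots B_{j+1}\Xi_j .
$$

The $\Xi_j$ are identically distributed and have all moments. By Hölder's inequality, the $p$-th moment of the $j$-th summand decays geometrically in $n-j$. Summing proves stability, by Minkowski's inequality if $p\ge1$ and by subadditivity if $p<1$. ∎

### C.2 Proof of Proposition 2

Let $f(n)=\mathbb E\|\Pi_n\|^p$. If $\mu$ were $L^p$-stable, subtracting runs with different initializations would give $\sup_nf(n)<\infty$. We show that $f$ is unbounded.

**Step 1: growth on a finite horizon.** Work on the event of Definition 2. The eigenvalue of $B_i$ along $u_i$ has modulus at least $b_1=\mu(\lambda-\eta)-1$. On $u_i^\perp$, the norm of $B_i$ is at most $b_2=\max\{1,\mu(\lambda_++\eta)-1\}$. The ratio $b_2/b_1$ is bounded away from one.

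Suppose that $v$ makes an angle at most $\pi/4$ with the line $\mathbb Ru_i$. Then $B_iv$ makes an angle at most $\arctan(b_2/b_1)$ with that line, and hence at most $\pi/4$ with $\mathbb Ru_{i+1}$. Moreover, $|u_{i+1}^\top B_iv|\ge(1-o(1))b_1|u_i^\top v|$. Induction from $v=u_0$ gives

$$
f(Tm)\ge\exp\big(m[Tp\log(\mu\lambda-1)-(T+2)J]-o(m)\big). \tag{23}
$$

**Step 2: joining horizons.** We claim that, for a constant $C$ depending only on $p$ and $\mu$,

$$
f(n+m+n')\ge e^{-Cm}f(n)f(n'). \tag{24}
$$

Write $\Pi_{n+m+n'}=\Pi'Q\Pi_n$, where $Q$ is the product of the $m$ factors containing $a_n$. The matrices $\Pi'$ and $\Pi_n$ are independent and do not involve $a_n$.

Condition on all inputs except $a=a_n$. Let $v$ be a leading left singular vector of $\Pi_n$, and let $w$ be a leading right singular vector of $\Pi'$. Then $\|\Pi'Q\Pi_n\|\ge\|\Pi'\|\,|w^\top Qv|\,\|\Pi_n\|$.

The polynomial $w^\top Qv$ has degree $2m$ in $a$, with leading homogeneous part

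$$
(-\mu/m)^m\|a\|^{2m-2}(w^\top a)(v^\top a).
$$

Choose coordinates with first axis along $w+v$ or $w-v$, so that $|w_1v_1|\ge1/2$. The coefficient of the monic Hermite polynomial of degree $2m$ in the first coordinate then has modulus at least $\frac12(\mu/m)^m$. Hence the conditional $L^2$ norm of $w^\top Qv$ is at least

$$
\tfrac12(\mu/m)^m\sqrt{(2m)!}\ge\tfrac12(2\mu/e)^m .
$$

Lemma 3(d) now gives (24).

**Step 3: conclusion.** Since $p\log(\mu\lambda-1)>J$, (23) lets us fix $T$ such that $f(Tm)\ge2e^{Cm}$ for all large $m$. Then (24) gives $f(n+(T+1)m)\ge2f(n)$, so $f$ is unbounded. ∎

## Appendix D: Auxiliary Material

**Lemma 3.** *The following facts are standard consequences of the cited results.*

*(a) (Gaussian matrices, [14].) For a standard Gaussian $d\times n$ matrix $A$ and $x>0$, we have $\mathbb P(\|A\|>\sqrt n+\sqrt d+x)\le e^{-x^2/2}$. If $n\ge d$, the same bound holds for the event that the smallest singular value is below $\sqrt n-\sqrt d-x$. A 1-Lipschitz function of a standard Gaussian vector differs from its median by more than $x$ with probability at most $2e^{-x^2/2}$.*

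*(b) (Bulk spectrum, [15, 16].) Let $\alpha>0$, and let $\pi_\alpha$ be the Marchenko–Pastur law, whose upper edge is $\lambda_+$. For fixed $T$, there are events $\Omega$ with $\mathbb P(\Omega^c)\le e^{-m^{3/2}}$ for large $m$, on which the empirical spectral distributions of $S_0,\dots,S_{Tm}$ converge weakly to $\pi_\alpha$, uniformly. For $\chi\in(0,\chi_0)$ and $z=\alpha/\chi+1/(1-\chi)$,*

$$
\alpha\int\frac{d\pi_\alpha(x)}{z-x}=\chi,\qquad \alpha\int\log(z-x)\,d\pi_\alpha(x)=z\chi-\varphi(\chi)+\alpha\log\alpha-\alpha .
$$

*(c) (Outliers, [17].) Let $\alpha>0$ and let $k$ be fixed. Suppose that the last $d-k$ rows of $A\in\mathbb R^{d\times m}$ are standard Gaussian and independent of the matrix $A'$ of its first $k$ rows. Suppose also that $A'A'^\top/m\to I+\Theta$ in probability, where $\Theta\succeq0$ has eigenvalues $\vartheta_1\ge\dots\ge\vartheta_k$. For $j\le k$, the $j$-th largest eigenvalue of $AA^\top/m$ converges in probability to $\lambda_++(\vartheta_j-\sqrt\alpha)^2/\vartheta_j$ if $\vartheta_j>\sqrt\alpha$, and to $\lambda_+$ otherwise.*

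*(d) (Gaussian polynomials, [18, Chapters 5–6].) For each $p>0$, there is $C_p$ such that every polynomial $g$ of degree at most $n$ in Gaussian variables satisfies $\|g\|_{L^2}\le C_p^n\|g\|_{L^p}$.*

In (b), fixed deviations of the spectral distribution have probability at most $Ce^{-cm^2}$, so the tolerance can be sent to zero slowly. The second identity follows by integrating the first in $z$.

In (c), reference [17] treats identically distributed Gaussian columns with covariance $I+\Theta$ in the first $k$ coordinates. By right orthogonal invariance of the remaining rows, $A'$ may be replaced by $(A'A'^\top)^{1/2}[I_k,0]$ in both models. The two data matrices then differ by $o(\sqrt m)$ in norm, which gives the stated form.
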